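# Benign Overfitting with Invariant Kernels: A Spectral Characterization without the Gaussian Ansatz

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which invariant kernels, such as translation-invariant kernels on a torus or dot-product kernels on a sphere, can interpolate noisy data and remain consistent. This happens exactly when the eigenvalues satisfy $i\lambda_i/\sum_{j>i}\lambda_j\to0$. The criterion was previously derived by treating the eigenfunctions as independent Gaussian variables. We first prove a lower bound on the cost of noise that holds for every invariant kernel and every sample size. Then we give a matching upper bound under a growth condition with a sharp exponent. For uniform inputs, we also show that the Gaussian prediction of this cost is asymptotically exact whenever a fixed kernel overfits benignly. Finally, examples show where the prediction fails.

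## I. Introduction

Interpolation of noisy data is a central topic of learning theory, as many successful predictors fit their training sample exactly. Its basic model is *minimum norm interpolation* in a reproducing kernel Hilbert space (RKHS). Overfitting is called *benign* if the error caused by the noise vanishes as the sample grows, *tempered* if it stays between positive constants, and *catastrophic* if it diverges [1].

For independent sub-Gaussian features, Bartlett et al. [2] characterized benign overfitting by the covariance eigenvalues; see also [3]. For kernels, the usual route is the *Gaussian ansatz*, which replaces the eigenfunctions by independent Gaussian variables. It gives a closed-form risk [4], [5], which led to the taxonomy of [1] and to the criterion [6]

$$\lim_{i\to\infty}\ \frac{i\,\lambda_i}{\sum_{j>i}\lambda_j}=0 \tag{1}$$

for benign overfitting. The ansatz has been justified under concentration assumptions on the features [7], [8]. In fixed dimension, however, all eigenfunctions depend on the same few coordinates, and the scope of the ansatz is an open question [9].

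Rigorous *lower bounds* of constant order are known for the Laplace kernel [10], for Sobolev-type norms [11]–[13], and for certain periodic kernels sampled on a grid [14]. For a wider class with polynomial spectra, [15] gives the order $n^{-\delta}$ for every $\delta>0$, which does not exclude consistency. The general bound of [16] depends on the number of features, so it is void for kernels of infinite rank.

Rigorous *upper bounds* without independence rely on the smallest eigenvalue of the Gram matrix [17], [18]. This works for spectra such as $i^{-1}\ln^{-2}i$, whose tail sums at $n$ and $n^2$ are comparable. For $\lambda_i\asymp i^{-\alpha}$ it gives $\tilde O(n^{2(\alpha-1)})$ [18], where the ansatz predicts a constant.

In this paper, we prove that (1) is *necessary and sufficient* for every continuous invariant kernel on a compact homogeneous space, and for every input density bounded away from zero and infinity. With uniform inputs, the predicted cost of noise is then correct up to a factor $1+o(1)$. We also replace the above bound $n^{-\delta}$ by a constant for all $\alpha>1$, and the bound $n^{2(\alpha-1)}$ by a constant for all $\alpha<2$. The lower bound correlates the interpolant with an explicit smoother. The upper bound counts the ill-conditioned directions at each scale.

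## II. Kernels and Their Spectra

### A. Eigenvalues and Effective Dimension

Let $\mathbb X$ be a compact metric space, $P$ a Borel probability measure with full support, and $k$ a continuous positive semi-definite kernel with RKHS $\mathcal H$. For functions, $\|\cdot\|$ is the $L^2(P)$ norm. By Mercer's theorem,

$$k(x,x')=\sum_i\lambda_i\,\phi_i(x)\phi_i(x'),$$

where $\lambda_1\ge\lambda_2\ge\dots>0$ are summable and $\{\phi_i\}$ is orthonormal. We identify $f=\sum_i f_i\phi_i$ with its coefficient sequence. Then $\|f\|_{\mathcal H}^2=\sum_i f_i^2/\lambda_i$.

Let $\tau_i\doteq\sum_{j>i}\lambda_j$ and, for $t>0$,

$$N(t)\doteq\sum_i\frac{\lambda_i}{\lambda_i+t},\qquad N_2(t)\doteq\sum_i\frac{\lambda_i^2}{(\lambda_i+t)^2},\qquad N(t,x)\doteq\sum_i\frac{\lambda_i\,\phi_i(x)^2}{\lambda_i+t}.$$

We also write $g(t)\doteq tN(t)$ and $\eta(t)\doteq N_2(t)/N(t)<1$. The function $g$ increases continuously from $0$ to $\tau_0$, and

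$$g'(t)=N_2(t),\qquad \frac{\mathrm d\ln g(t)}{\mathrm d\ln t}=\eta(t). \tag{2}$$

Moreover, $N_2(t)$ is decreasing, while $t^2N_2(t)$ is increasing.

### B. Invariant Kernels

Suppose that a compact group acts continuously and transitively on $\mathbb X$, and call its invariant probability measure *uniform*. The kernel is *invariant* if $k(hx,hx')=k(x,x')$ for every group element $h$.

**Lemma 1.** *Let $k$ be invariant and let $P$ have a density in $[1/\rho,\rho]$ with respect to the uniform measure. Then $\rho^{-2}N(t)\le N(t,x)\le\rho^2N(t)$ for all $t$ and $x$. If $P$ is uniform, the sum of $\phi_i(x)^2$ over any eigenspace equals the dimension of that eigenspace.*

*Proof.* The Cauchy–Schwarz inequality gives the known formula [19]

$$N(t,x)=\sup_{f\in\mathcal H\setminus\{0\}}\frac{f(x)^2}{\|f\|^2+t\|f\|_{\mathcal H}^2}.$$

For uniform $P$ both norms are invariant, so the supremum does not depend on $x$. Introducing the density changes it by a factor of at most $\rho$. The same is then true of its mean $N(t)$, which gives the first claim.

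For uniform $P$ the group acts orthogonally on each eigenspace. Hence the sum in the second claim is constant, and it equals its mean. ∎

By the min-max principle, the density changes each eigenvalue by a factor of at most $\rho$. Thus (1) does not depend on the density. On a torus, it can be read off from the Fourier coefficients of the kernel.

## III. Minimum Norm Interpolation

### A. Objectives and Noise Cost

We observe $y_a=f_*(x_a)+\varepsilon_a$ for $a=1,\dots,n$. Let $K$ be the Gram matrix of the inputs. The minimum norm interpolant of $y\in\mathbb R^n$ is

$$Sy\doteq\sum_a(K^{-1}y)_a\,k(\cdot,x_a),\qquad \|Sy\|_{\mathcal H}^2=y^{\mathrm T}K^{-1}y.$$

Write $f(X)$ for the vector of the values $f(x_a)$, and let $\|f\|_n^2\doteq\frac1n\sum_af(x_a)^2$. The excess risk, averaged over the noise, is

$$R_n\doteq\mathbb E\big[\,\|Sy-f_*\|^2\mid x_1,\dots,x_n\big]=B_n+\sigma^2V_n,$$

where $\sigma^2$ is the noise variance, $B_n\doteq\|Sf_*(X)-f_*\|^2$ and $V_n\doteq\|S\|_F^2$. Here $\|\cdot\|_F$ is the Frobenius norm. We call $V_n$ the *noise cost*.

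Define $\kappa=\kappa_n$ and $\eta_n$ by

$$N(\kappa_n)=n,\qquad \eta_n\doteq\eta(\kappa_n).$$

The Gaussian ansatz predicts $V_n\approx\eta_n/(1-\eta_n)$ [4], [5]. Our aim is to compare the true $V_n$ with $\eta_n$.

### B. Main Assumptions

**A0.** *The inputs are i.i.d. with distribution $P$, and $f_*\in L^2(P)$. Given the inputs, the noises are centered and uncorrelated, with variance $\sigma^2>0$.*

**A1.** *There are more than $n$ eigenvalues, and $K$ is almost surely invertible.*

**A2.** *There is a $\beta\ge1$ such that $N(t)/\beta\le N(t,x)\le\beta N(t)$ for all $t>0$ and $x\in\mathbb X$.*

**A3.** *There are $\gamma\in(0,1/2)$ and $C_0\ge1$ such that $g(t')\le C_0(t'/t)^\gamma g(t)$ whenever $0<t\le t'$.*

A0 is standard. A1 makes the problem well posed, and it follows from A2 for kernels of infinite rank (Remark 2). By Lemma 1, invariant kernels satisfy A2 with $\beta=\rho^2$, whatever the dimension and the smoothness. A3 concerns only the eigenvalues. It is used only for the upper bound, and we will see that (1) implies it.

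### C. Normalization

Let $\ell_i\doteq\lambda_i/(\lambda_i+\kappa)$, $L\doteq\mathrm{diag}(\ell_i)$ and $\mu\doteq n\eta_n$. Then $\operatorname{tr}L=n$ and $\operatorname{tr}L^2=\mu$. In particular, at most $4\mu$ eigenvalues exceed $\kappa$.

Let $\Psi$ be the matrix with entries $\Psi_{ai}\doteq(\ell_i/n)^{1/2}\phi_i(x_a)$, and define

$$G\doteq\Psi\Psi^{\mathrm T},\qquad J\doteq L^{1/2}\Psi^{\mathrm T},\qquad W\doteq n\kappa K^{-1},\qquad U\doteq(I-L)^{-1}\Psi^{\mathrm T}W.$$

By A2, $G_{aa}\le\beta$. Since $\lambda_i=\kappa\ell_i/(1-\ell_i)$, we have

$$W^{-1}=\Psi(I-L)^{-1}\Psi^{\mathrm T},\quad \sqrt n\,S=L^{1/2}U,\quad \Psi U=I,\quad U^{\mathrm T}U=nS^{\mathrm T}S+W. \tag{3}$$

We write $\nu(Y,A)$ for the number of eigenvalues of $Y$ above $A$, and $s_1(Y)\ge s_2(Y)\ge\dots$ for the singular values. *Clipping* a matrix at level $A$ means deleting its singular values above $A$. We will use the Eckart–Young inequality:

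$$\operatorname{rank}(Y-Y')\le r\quad\Longrightarrow\quad\sum_{j>r}s_j(Y)^2\le\|Y'\|_F^2. \tag{4}$$

## IV. Noise Cost: Lower Bound

The columns of $J/\sqrt n$ are the functions $b_n(\cdot,x_a)/n$, where

$$b_n(x,x')\doteq\sum_i\ell_i\,\phi_i(x)\phi_i(x')$$

is an *equivalent kernel* in the sense of [20]. They define a smoother that involves no matrix inversion. We show that the interpolant is always correlated with this smoother, as measured by $T\doteq\operatorname{tr}(J^{\mathrm T}\sqrt n\,S)$.

**Lemma 2.** *Under A0–A2, $\mathbb E\,T\ge\mu/(2+2\beta)$.*

*Proof.* Let $M\doteq J^{\mathrm T}J=\Psi L\Psi^{\mathrm T}$ and $M'\doteq\Psi L(I-L)^{-1}\Psi^{\mathrm T}$. Then $M\preceq M'$, $M\preceq G$ and $W^{-1}=G+M'$. The matrix $G$ is invertible, as $G\succeq(1-\ell_1)W^{-1}$. By (3),

$$\begin{aligned}T=\operatorname{tr}(M'W)&=n-\operatorname{tr}\big(G(G+M')^{-1}\big)\\&\ge n-\operatorname{tr}\big(G(G+M)^{-1}\big)\\&=\operatorname{tr}\big(M(G+M)^{-1}\big)\ \ge\ \tfrac12\operatorname{tr}(MG^{-1}).\end{aligned}$$

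Orthonormality gives $\mathbb E\operatorname{tr}M=\mu$ and $\mathbb E[M_{ab}G_{ab}]=n^{-2}\sum_i\ell_i^3$ for $a\ne b$. Together with $G_{aa}\le\beta$, this yields

$$\mathbb E\operatorname{tr}(MG)\le(\beta+1)\mu. \tag{5}$$

For every real $z$ we have $G^{-1}\succeq2zI-z^2G$. The choice $z=1/(\beta+1)$ gives $\mathbb E\operatorname{tr}(MG^{-1})\ge\mu/(\beta+1)$. ∎

Let $c_\beta\doteq(2+2\beta)^{-2}$. By the Cauchy–Schwarz inequality,

$$T^2\le nV_n\operatorname{tr}M,\qquad(\mathbb E\,T)^2\le n\mu\,\mathbb EV_n.$$

Hence $\mathbb EV_n\ge c_\beta\eta_n$.

This bound is not caused by rare samples. Indeed, $T=\operatorname{tr}(\Pi L)$, where $\Pi$ is the orthogonal projection onto the span of the columns of $(I-L)^{-1/2}\Psi^{\mathrm T}$. Deleting a column lowers this trace by a number in $[0,1]$, so replacing one input changes $T$ by at most one.

McDiarmid's inequality [21] then gives $\mathbb P(T\le\mathbb ET-z)\le e^{-2z^2/n}$. Thus $T\ge\sqrt{c_\beta}\,\mu/2$, except with probability at most $\exp(-c_\beta n\eta_n^2/2)$. Also, $\operatorname{tr}M$ is a sum of independent terms in $[0,\beta]$. By Hoeffding's inequality it is at most $2\mu$, except with probability at most $\exp(-2n\eta_n^2/\beta^2)$. When both bounds hold, $V_n\ge c_\beta\eta_n/8$. We have proved the following.

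**Theorem 1.** *Under A0–A2,*

$$\mathbb EV_n\ge c_\beta\,\eta_n,\qquad\mathbb P\big(V_n<c_\beta\eta_n/8\big)\le2\exp\big(-c_\beta\,n\eta_n^2/2\big).$$

*For invariant kernels with uniform inputs, $c_\beta=1/16$.*

**Remark 1.** The kernel, its bandwidth and the dimension may all depend on $n$. Therefore, any positive lower bound on $\eta_n$ obtained within the ansatz, such as those of [9], now proves inconsistency of the true interpolant.

## V. Noise Cost: Upper Bound

Close pairs of inputs and large gaps between inputs both make interpolation ill-conditioned. We bound the number of directions affected by each. The splitting of the spectrum follows [2], and the use of Frobenius norms for the tail follows [17], [18].

In this section A0–A3 are assumed and $q\doteq1/\gamma-1>1$. The constants $c,C>0$ depend only on $\beta,\gamma,C_0$ and on the exponent $p$ introduced below.

### A. Small Eigenvalues of the Gram Matrix

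For $u\in(0,1)$, define $t_u<\kappa$ by $g(t_u)=u\,g(\kappa)=un\kappa$. By (2) and the monotonicity of $t^2N_2(t)$,

$$(1-u)n\kappa=\int_{t_u}^{\kappa}N_2(t)\,\mathrm dt\le\frac{\kappa^2\mu}{t_u},\qquad\text{that is,}\qquad t_u\le\frac{\kappa\,\eta_n}{1-u}. \tag{6}$$

**Lemma 3.** *For $A\ge4\beta$, we have $\mathbb E\,\nu(W,A)\le C\mu A^{-q}$.*

*Proof.* Let $K_t\preceq K$ be the Gram matrix obtained by replacing each $\lambda_i$ with $\lambda_it/(\lambda_i+t)$. Its diagonal entries are $tN(t,x_a)\ge g(t)/\beta$. Its off-diagonal part $F_t$ satisfies

$$\mathbb E\|F_t\|_F^2\le n^2t^2N_2(t)\le n^2t\,g(t).$$

By Weyl's inequality, $K$ has no more eigenvalues below $g(t)/(2\beta)$ than $F_t$ has below $-g(t)/(2\beta)$. Therefore,

$$\mathbb E\,\#\Big\{\text{eigenvalues of }K\text{ below }\frac{g(t)}{2\beta}\Big\}\le\frac{4\beta^2n^2\,t}{g(t)}=\frac{4\beta^2n^2}{N(t)}. \tag{7}$$

Take $u=2\beta/A\le1/2$ and $t=t_u$, so that the left side is $\mathbb E\,\nu(W,A)$. A3 gives $1/(2u)\le C_0(t_{1/2}/t_u)^\gamma$. With (6), we get $t_u\le2\kappa\eta_n(2C_0u)^{1/\gamma}$. Substituting this and $g(t_u)=un\kappa$ into (7) proves the claim. ∎

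**Remark 2.** Inequality (7) uses only A0 and A2. For kernels of infinite rank, $N(t)\to\infty$ as $t\to0$, so $K$ is almost surely invertible.

### B. Bounding the Norm by the Sample

The next lemma is a sampling inequality of the type used in [22]. Discarding a few directions lets us avoid logarithmic factors.

**Lemma 4.** *For $A\ge4\beta$, there is a random subspace $\mathcal H_A\subseteq\mathcal H$ of codimension at most $r_A$, with $\mathbb E\,r_A\le C\mu e^{-c\sqrt A}$, such that*

$$\|f\|^2\le4\|f\|_n^2+9A^2\kappa\,\|f\|_{\mathcal H}^2\qquad\text{for all }f\in\mathcal H_A. \tag{8}$$

*Proof.* For independent bounded symmetric matrices $Y_a$, [23, Lemma 3.4] states that

$$\mathbb E\operatorname{tr}\exp\Big(\sum_aY_a\Big)\le\operatorname{tr}\exp\Big(\sum_a\ln\mathbb Ee^{Y_a}\Big).$$

Let $z_1,\dots,z_n$ be i.i.d. bounded finite-dimensional vectors and let $\xi\in\mathbb R$. Since $\ln(I+Y)\preceq Y$ and the trace exponential is monotone,

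$$\mathbb E\operatorname{tr}\exp\Big(\xi\sum_az_az_a^{\mathrm T}\Big)\le\operatorname{tr}e^{\Gamma},\qquad\Gamma\doteq n\,\mathbb E\Big[\frac{e^{\xi\|z_1\|^2}-1}{\|z_1\|^2}\,z_1z_1^{\mathrm T}\Big]. \tag{9}$$

*Step 1: large eigenvalues of $G$.* Apply (9) to the rows of $\Psi$ with $\xi=1/\beta$. We may keep finitely many columns and then pass to the limit in (10) by Fatou's lemma. As $\|z_a\|^2=G_{aa}\le\beta$,

$$0\preceq\Gamma\preceq2L,\qquad\operatorname{tr}\Gamma=\mathbb E\sum_a\big(e^{G_{aa}/\beta}-1\big).$$

The matrices $G$ and $\Psi^{\mathrm T}\Psi$ have the same nonzero eigenvalues, and $e^v-1-v\le1.1v^2$ on $[0,2]$. Thus,

$$\mathbb E\Big[\operatorname{tr}e^{G/\beta}-\sum_ae^{G_{aa}/\beta}\Big]\le\operatorname{tr}(e^\Gamma-I-\Gamma)\le5\mu.$$

Let $\chi(v)\doteq e^v-ev$ for $v\ge1$, and $\chi(v)\doteq0$ otherwise. The function $e^v-\chi(v)$ is convex. Its sum over the eigenvalues of $G/\beta$ is therefore at least its sum over the diagonal entries, on which $\chi$ vanishes. Hence

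$$\mathbb E\operatorname{tr}\chi(G/\beta)\le5\mu. \tag{10}$$

Since $\chi(v)\ge e^v/4$ for $v\ge2$, we obtain $\mathbb E\,\nu(G,A)\le20\mu e^{-A/\beta}$.

*Step 2: the leading eigenfunctions.* Let $t\doteq A\kappa$ and $z_a\doteq(\phi_i(x_a))_{\lambda_i>t}$. These vectors have dimension at most $4\mu$, and $\mathbb Ez_az_a^{\mathrm T}=I$. By A2 and A3,

$$\|z_a\|^2\le2N(t,x_a)\le2\beta C_0\,nA^{-1/2}\doteq Q.$$

With $\xi=-1/Q$ we have $\Gamma\preceq-(1-e^{-1})(n/Q)I$. Each eigenvalue of $\sum_az_az_a^{\mathrm T}$ below $n/2$ contributes at least $e^{-n/(2Q)}$ to the trace in (9). The expected number of such eigenvalues is thus at most $4\mu e^{-n/(8Q)}$.

*Step 3: the subspace.* Write $f=f_++f_-$, according to whether $\lambda_i>t$ or $\lambda_i\le t$. Let $v\doteq L^{-1/2}f_-$. Then

$$\|f_-\|_n=\|\Psi v\|,\qquad\|v\|^2\le2t\|f\|_{\mathcal H}^2,\qquad\|f_-\|^2\le t\|f\|_{\mathcal H}^2.$$

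Define $\mathcal H_A$ by two sets of linear constraints. First, $f_+$ is orthogonal to the eigenvectors counted in Step 2. Second, $v$ is orthogonal to the eigenvectors of $\Psi^{\mathrm T}\Psi$ with eigenvalue above $A$. By Steps 1 and 2, the number $r_A$ of constraints has the stated expectation. On $\mathcal H_A$,

$$\|f_+\|^2\le2\|f_+\|_n^2\le4\|f\|_n^2+4\|f_-\|_n^2\le4\|f\|_n^2+8At\|f\|_{\mathcal H}^2.$$

Adding $\|f_-\|^2$ gives (8). ∎

### C. Singular Values of the Interpolation Map

Let $A,A'\ge4\beta$. On a subspace of $\mathbb R^n$ of codimension at most $r_A+\nu(W,A')$, we have both $Sy\in\mathcal H_A$ and $y^{\mathrm T}Wy\le A'\|y\|^2$. Since $n\|Sy\|_n^2=\|y\|^2$ and $n\kappa\|Sy\|_{\mathcal H}^2=y^{\mathrm T}Wy$, inequality (8) gives

$$\nu\big(nS^{\mathrm T}S,\,13A^2A'\big)\le r_A+\nu(W,A'). \tag{11}$$

Fix $p\in[1,q)$, and choose $\delta>0$ with $q(1-2\delta)>p$. Taking $A=z^\delta$ and $A'=z^{1-2\delta}/13$, Lemmas 3 and 4 yield

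$$\mathbb E\,\nu(nS^{\mathrm T}S,z)\le C\mu\,z^{-q(1-2\delta)}$$

for all $z$ at least a constant $z_0$. By integration, the eigenvalues above $z_0$ contribute at most $C\mu$ to $\mathbb E\operatorname{tr}(nS^{\mathrm T}S)^p$.

To handle the others, delete from $\sqrt nS$ the at most $4\mu$ rows with $\lambda_i>\kappa$. The remaining rows are those of $(I-L)^{-1}JW$, and on them $(1-\ell_i)^{-1}\le2$. Now clip $W$ at $4\beta$. These two operations change $\sqrt nS$ by a matrix of rank at most $r\doteq4\mu+\nu(W,4\beta)$. They leave a matrix of Frobenius norm at most $8\beta\|J\|_F$. By (4),

$$\mathbb E\sum_j\min\{s_j(\sqrt nS)^2,z_0\}\le z_0\,\mathbb Er+64\beta^2\mu\le C\mu.$$

Multiplying by $z_0^{p-1}$ bounds the contribution of the eigenvalues up to $z_0$. Together with Theorem 1, this proves the following.

**Theorem 2.** *Under A0–A3, $\mathbb E\operatorname{tr}(nS^{\mathrm T}S)^p\le Cn\eta_n$ for every $1\le p<1/\gamma-1$. In particular, for every $n$,*

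$$c_\beta\,\eta_n\le\mathbb EV_n\le C\,\eta_n.$$

## VI. Benign Overfitting with a Fixed Kernel

We now fix $P$ and a kernel of infinite rank, assume A0 and A2, and let $n\to\infty$. Constants may depend on the kernel, on $P$ and on $f_*$.

### A. The Characterization

**Lemma 5.** *The following are equivalent: condition (1); $\eta(t)\to0$ as $t\to0$; and $\eta_n\to0$. They imply A3 for every $\gamma\in(0,1/2)$.*

*Proof.* We have $\kappa_n\le\tau_0/n\to0$, and $\eta(t)\le(n+1)\eta_{n+1}/n$ for $t\in[\kappa_{n+1},\kappa_n]$. Hence the last two conditions are equivalent. They imply (1), because $N_2(\lambda_i)\ge i/4$ and $N(\lambda_i)\le i+\tau_i/\lambda_i$.

Conversely, assume (1). Fix $\delta\in(0,1)$ and let $m$ be the number of eigenvalues above $\delta t$. For small $t$,

$$N_2(t)\le m+\delta N(t),\qquad N(t)\ge\frac{\tau_m}{2t}\ge\frac{\delta\,\tau_m}{2\lambda_m}.$$

As $m\to\infty$ when $t\to0$, we get $\limsup_{t\to0}\eta(t)\le\delta$.

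Finally, if $\eta(t)\le\gamma$ for $t\le t_0$, then (2) gives A3 with $C_0=\tau_0/g(t_0)$. ∎

For the signal we use a source condition with an arbitrarily small exponent:

$$f_*=\sum_if_i\phi_i,\qquad\sum_if_i^2\lambda_i^{-s}<\infty\quad\text{for some }s\in(0,1]. \tag{12}$$

The case $s=1$ means $f_*\in\mathcal H$.

**Lemma 6.** *Under (1) and (12), $n^{s'}B_n\to0$ in probability for every $s'<s$.*

*Proof.* Fix $\delta>0$, let $A\doteq n^\delta$, and choose $\gamma$ so small that $q\delta>1$. Since $\mu\le n$, Lemmas 3 and 4 give $r_A=\nu(W,A)=0$ with probability tending to one. On this event, (8) holds on all of $\mathcal H$, and $n\|S\|^2\le13A^3$ by (11).

Split $f_*=f_++f_-$ at the eigenvalue level $\kappa$. Then

$$\kappa\|f_+\|_{\mathcal H}^2+\|f_-\|^2=\sum_if_i^2\min\{1,\kappa/\lambda_i\}\le C\kappa^s\le Cn^{-s}.$$

The function $f_+-Sf_+(X)$ vanishes at the inputs, and its RKHS norm is at most $\|f_+\|_{\mathcal H}$. By (8), its squared $L^2$ norm is at most $CA^2n^{-s}$. Furthermore, $\|Sf_-(X)\|^2\le13A^3\|f_-\|_n^2$, where $\mathbb E\|f_-\|_n^2\le Cn^{-s}$. By Markov's inequality, $B_n=O_{\mathbb P}(n^{3\delta-s})$, and $\delta$ was arbitrary. ∎

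If (1) holds, Lemma 5 and Theorem 2 give $\mathbb EV_n\to0$, and Lemma 6 controls the signal. If (1) fails, $\eta_n$ is bounded away from zero along a subsequence. By Theorem 1, so is $R_n\ge\sigma^2V_n$, with probability tending to one, for every target. This establishes our main result.

**Theorem 3.** *Assume A0 and A2 for a fixed kernel of infinite rank. In particular, the kernel may be any invariant one, with an input density bounded away from zero and infinity. The following are equivalent:*

1. *The eigenvalues satisfy (1).*
2. *$\mathbb EV_n\to0$.*
3. *$R_n\to0$ in probability for at least one $f_*\in L^2(P)$.*
4. *$R_n\to0$ in probability for every $f_*$ satisfying (12).*

### B. The Exact Noise Cost

Suppose now that $k$ is invariant, $P$ is uniform and (1) holds. We show that the interpolation map approaches the smoother of Section IV, that is, $D\doteq\sqrt nS-J$ is small compared with $J$.

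**Lemma 7.** *Let $\theta\doteq\sup_{t\le\kappa_n}\eta(t)^{1/2}$. For all large $n$, $\mathbb E\|D\|_F^2\le C\theta^{1/4}\mu$.*

*Proof.* By Lemma 5, $\theta\to0$. Let $t\doteq t_{1-\theta}$, so that $t\le\kappa\eta_n/\theta$ by (6). Subscripts $+$ and $-$ denote restriction to the indices with $\lambda_i>t$ and $\lambda_i\le t$.

*Step 1: the spectrum.* Termwise comparison gives

$$\sum_-\lambda_i^2\le4t^2N_2(t)=4t\,\eta(t)g(t)\le4\theta\mu\kappa^2, \tag{13}$$

$$\Big|\,g(t)-\sum_-\lambda_i\Big|\le2tN_2(t)=2\eta(t)g(t). \tag{14}$$

Hence $\omega\doteq\sum_-\lambda_i/(n\kappa)$ satisfies $|\omega-1|\le3\theta$. Using $\ell_i\ge\lambda_i/\kappa-\lambda_i^2/\kappa^2$, we also get

$$\sum_+\ell_i=n-\sum_-\ell_i\le(1-\omega)n+4\theta\mu\le7\theta n. \tag{15}$$

*Step 2: three small matrices.* Define

$$Z\doteq(I-L_-)^{-1}J_-,\qquad F\doteq\Psi_-(I-L_-)^{-1}\Psi_-^{\mathrm T}-\omega I,\qquad\Delta\doteq\Psi_+^{\mathrm T}\Psi_+-L_+.$$

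By the second part of Lemma 1, $F$ has zero diagonal and $\|J\|_F^2=\mu$ for every sample. The same lemma, together with (13) and (15), gives

$$\|J_-\|_F^2\le\|Z\|_F^2\le4\theta\mu,\qquad\mathbb E\|F\|_F^2\le4\theta\mu,$$

$$\mathbb E\|L_+^{1/2}\Delta\|_F^2\le\frac1n\Big(\sum_+\ell_i^2\Big)\Big(\sum_+\ell_i\Big)\le7\theta\mu.$$

The last line uses that $\Delta$ is an average of $n$ independent centered matrices.

*Step 3: an identity.* From $\Psi U=I$ we have

$$W=I-\Psi_+U_+-\big((\omega-1)I+F\big)W.$$

Substitute this into $(I-L_+)U_+=\Psi_+^{\mathrm T}W$, rearrange, and multiply by $L_+^{1/2}$. Together with the definition of $Z$, this gives

$$D_+=-L_+^{1/2}\Delta\,U_+-(\omega-1)J_+W-J_+FW,\qquad D_-=ZW-J_-. \tag{16}$$

*Step 4: clipping.* Apply Theorem 2 with $\gamma=1/4$ and $p=2$, and note that $\operatorname{tr}M^2\le\operatorname{tr}(MG)$. With (5), we obtain

$$\mathbb E\sum_js_j(\sqrt nS)^4\le C\mu,\qquad\mathbb E\sum_js_j(J)^4\le2\mu. \tag{17}$$

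The triangle inequality for the Schatten 4-norm then gives $\mathbb E\sum_js_j(D)^4\le C\mu$.

Let $A\ge4$. In (16), clip $W$ at $A$ and $U$ at $\sqrt{2A}$. In the term $J_+FW$, also clip $J$ at $\sqrt A$. Call the result $D'$. By Step 2, $\mathbb E\|D'\|_F^2\le CA^3\theta\mu$.

By (3) and Weyl's inequality, $\nu(U^{\mathrm T}U,2A)\le\nu(nS^{\mathrm T}S,A)+\nu(W,A)$. Thus $D-D'$ has rank at most

$$r\doteq\nu(nS^{\mathrm T}S,A)+2\nu(W,A)+\nu(J^{\mathrm T}J,A).$$

Lemma 3 and (17) give $\mathbb Er\le C\mu A^{-2}$. By (4) and the Cauchy–Schwarz inequality,

$$\mathbb E\|D\|_F^2\le\mathbb E\|D'\|_F^2+\Big(\mathbb Er\cdot\mathbb E\sum_js_j(D)^4\Big)^{1/2}\le C\big(A^3\theta+A^{-1}\big)\mu.$$

The choice $A=\theta^{-1/4}$ completes the proof. ∎

Since $\|J\|_F^2=\mu$, we have $|\sqrt{nV_n}-\sqrt\mu\,|\le\|D\|_F$. Hence $\sqrt{V_n/\eta_n}\to1$ in mean square, which gives the following.

**Theorem 4.** *Assume A0, and let $k$ be an invariant kernel satisfying (1), with uniform inputs. Then*

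$$\mathbb E\,\big|V_n/\eta_n-1\big|\to0.$$

*Moreover, writing $e_a$ for the coordinate vectors of $\mathbb R^n$,*

$$\mathbb E\sum_{a=1}^n\big\|Se_a-b_n(\cdot,x_a)/n\big\|^2=o(\eta_n).$$

## VII. Examples and Counterexamples

**Hölder kernels are never consistent.** Let $k$ be an invariant kernel on a $d$-dimensional sphere or torus, Hölder continuous with exponent $h>0$. The tail $\tau_m$ is the least mean squared distance of $k(\cdot,x)$ from an $m$-dimensional subspace of $\mathcal H$. Using the kernel sections at an $m$-point net, we get $\tau_m\le Cm^{-h/d}$. Condition (1), however, says that $\tau_{m-1}/\tau_m=1+o(1/m)$, which forces $\tau_m=m^{-o(1)}$. By Theorem 3, the interpolant is inconsistent for every target.

**A benign kernel in every dimension.** On the $d$-torus, take the Fourier coefficients $(2+|j|)^{-d}\ln^{-1-a}(2+|j|)$, where $j\in\mathbb Z^d$ and $a>0$. Then $\lambda_i\sim c\,i^{-1}\ln^{-1-a}i$, so (1) holds. If $m$ eigenvalues exceed $t$, dominated convergence and (14) give

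$$N_2(t)\sim m\int_0^\infty\frac{\mathrm dz}{(1+z)^2}=m,\qquad g(t)\sim\tau_m\sim\frac ca\ln^{-a}m.$$

Hence $\eta(t)\sim a/\ln m$ and $\ln N(t)\sim\ln m$. For uniform inputs and any target of positive Sobolev smoothness, Lemma 6 and Theorem 4 yield

$$R_n\ln n\to a\,\sigma^2\quad\text{in probability}.$$

**Polynomial spectra.** Assume A2 and $\lambda_i\asymp i^{-\alpha}$ with $\alpha>1$. For small $t$, we have $N(t)\asymp N_2(t)\asymp t^{-1/\alpha}$. By Theorem 1, $V_n\ge c$ with probability at least $1-2e^{-cn}$. If $\alpha<2$, then A3 holds with $\gamma=1-1/\alpha$, so $\mathbb EV_n\asymp1$ and overfitting is tempered.

**The threshold $1/2$ in A3 cannot be raised.** On the 2-torus, take the coefficients $(1+|j|^2)^{-\alpha}$ with $\alpha>2$. This corresponds to $\gamma=1-1/\alpha>1/2$. Splitting the Fourier series gives $\|\nabla f\|_\infty\le\epsilon\|f\|_{\mathcal H}+C_\epsilon\|f\|$ for every $\epsilon>0$.

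Suppose that $\delta\doteq|x_1-x_2|<1/8$ and that all other inputs are at least $1/4$ away from $x_1$. An affine function times a smooth bump interpolates $e_1$, so $\|Se_1\|_{\mathcal H}\le C/\delta$. Since $\|\nabla Se_1\|_\infty\ge1/\delta$, we get $\|Se_1\|\ge c/\delta$. The function $\delta^{-2}$ is not integrable in the plane, so $\mathbb EV_n=\infty$ for all $n\ge2$.

**For varying kernels, $\eta_n\to0$ is not sufficient.** On the circle, take the Dirichlet kernel with an odd number $m\sim n^{5/4}$ of frequencies. Then $\eta_n=n/m\to0$. Every $f\in\mathcal H$ satisfies $\|f'\|_\infty\le\pi m^{3/2}\|f\|$, and the closest two inputs are at distance $\delta=O_{\mathbb P}(n^{-2})$. Therefore $V_n\ge(\pi^2\delta^2m^3)^{-1}\to\infty$ in probability.

**Theorem 1 needs an assumption such as A2.** Take the benign kernel above and a ball of probability $n^{-2}$. Multiply the kernel, in both arguments, by a continuous cutoff with values in $[0,1]$ that equals one outside the ball and vanishes on a smaller ball. On the smaller ball, add $2n$ eigenfunctions with a common, very large eigenvalue. Then $\eta_n$ is close to $1/2$. Yet with probability at least $1-1/n$ no input falls in the ball, in which case $V_n$ has not increased.

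## VIII. Conclusions

For a fixed invariant kernel, benign overfitting is decided by the eigenvalues through condition (1). When the condition holds and the inputs are uniform, the Gaussian ansatz gives the exact asymptotic noise cost. The lower bound holds for varying kernels as well, while the upper bound needs a growth condition.

Three cases remain outside these results: the signal error for targets satisfying no source condition, domains with boundary on which A2 has not been verified, and the prediction of catastrophic overfitting when $\eta_n\to1$.
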